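# Latent Hierarchical Causal Structure Is Identifiable with $k+O(\sqrt k)$ Neighbors per Cover

Claude

*Autonomous unpublished manuscript*

**Abstract.** The available guarantees for recovering a latent hierarchy from a covariance matrix ask for at least $2k$ neighbors for each group, or cover, of $k$ latent variables. We show that $k+O(\sqrt k)$ can suffice. For a cover with $k+s$ scalar pure children and $q$ further neighbors, our requirement is $\binom s2+sq>k$. The familiar requirement of $k+1$ pure children and $k+1$ further neighbors is the case $s=1$. On a class of graphs that allows colliders, multiple paths and covers without measured children, we prove that the covers, their sizes and the Markov equivalence class of the whole graph are generically identifiable. The inequality is sharp: admitting any further triple $(k,s,q)$ with $s\ge1$ makes the theorem false. We also treat children that are themselves larger covers.

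## 1 Introduction

Causal discovery is simplest when all common causes are measured, which often fails in practice. One family of methods accepts hidden causes and studies the relations among the measured variables (Spirtes et al., 2000). A second family aims at the latent variables themselves, through tetrad constraints (Silva et al., 2006), tree structure (Choi et al., 2011) or non-Gaussianity (Xie et al., 2020).

Huang et al. (2022) brought hierarchies that are not trees into this second family. Their Theorem 10 states that rank constraints identify the Markov equivalence class, up to two graph operators. Each cover of size $k$ must have $k+1$ pure children and $k+1$ further neighbors. A cover lying between two others must also have $2k$ neighbors besides those two. Later work keeps counts of this size. Dong et al. (2024) require $2k+2$ neighbors for a wholly latent cover, and Dong et al. (2025) require $2k$ measured pure children.

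We ask two questions. (1) How many neighbors are needed to locate a cover and determine its size? (2) Are more needed to identify the edges between covers? We answer them by using all polynomial constraints on the covariance matrix. There are two contributions.

- We identify the Markov equivalence class when each cover satisfies $\binom s2+sq>k$, with no additional count for the edges. A cover of size 100 needs at most 115 scalar pure children, compared with 202 neighbors before. If the children are covers of size at most $d$, a total size of $k+O(\sqrt{dk}+d)$ suffices.
- We prove that the inequality cannot be relaxed at any triple, and that rank constraints alone cannot attain it.

For one cover with $q=0$, the inequality is the classical bound of Ledermann (1937). The new point is that a bound of this kind suffices when the clusters, the hierarchy and the edges are all unknown.

Our class does not contain every graph of Huang et al. We take covers to be disjoint, take adjacent covers to be fully connected, and impose Condition 1 below. Example 4 shows that some restriction of their class is unavoidable. Our estimator is an exhaustive search, so we do not improve their running time.

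Section 2 defines the model. Section 3 gives the identification procedure and the lemmas behind it. Section 4 states the main results, and Section 5 gives examples. Proofs are in the Appendix, and Table 1 lists the notation.

| Symbol | Meaning | Symbol | Meaning |
|---|---|---|---|
| $k_v$ | size of node $v$ | $\Vert S\Vert$ | total size of the nodes in $S$ |
| $Nb(v)$ | neighbors of $v$ | $S\pm v$ | $S$ with $v$ added or removed |
| $O$ | observed nodes | $\Sigma_S$ | the block $\Sigma_{S,S}$ |

*Table 1: Notation. Vectors and matrices indexed by some of the nodes are padded with zeros when needed.*

## 2 Latent Hierarchical Causal Model

A *graph* is a DAG in which each node $v$ has a size $k_v\ge1$ and is either observed or hidden. The node is a random vector of dimension $k_v$, with

$$v=\sum_{u\in Pa(v)}\Lambda_{vu}\,u+\varepsilon_v,\qquad \operatorname{Cov}(\varepsilon_v)=D_v\succ0. \tag{1}$$

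The noises are independent and the matrices $\Lambda_{vu}$ are unrestricted. We write $\mathcal M(G)$ for the set of covariance matrices of the observed nodes and $V(G)$ for its complex Zariski closure. Thus $V(G)=V(H)$ means that $G$ and $H$ impose the same polynomial constraints.

**Definition 1 (Latent Hierarchical Graph).** A graph is *latent hierarchical* if its observed nodes have size one and no children. These nodes are the *measured variables*, and the hidden nodes are the *covers*. A *pure child* of a cover is a child with no other parent.

A change of basis inside each cover makes $D_v$ diagonal. So this is the model of Huang et al. with disjoint, fully connected covers. Graphs with more general observed nodes occur only as intermediate objects.

We write $G\approx H$, and call the graphs *Markov equivalent*, if a size-preserving relabeling of hidden nodes gives them the same skeleton and v-structures. A node is *terminal* if it is childless in some orientation of the skeleton that is acyclic and has the same v-structures.

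**Definition 2 (Cluster).** Let $L$ be a hidden node of size $k$, and let $A$ be a set of observed terminal nodes whose only neighbor is $L$. Put $q=\|Nb(L)\setminus A\|$ and $p=\min(k,q)$. For $A'\subseteq A$ put

$$s(A')=\|A'\|-k,\qquad \sigma(A')=\binom{s(A')+1}2+s(A')\,p-\sum_{a\in A'}\binom{k_a+1}2 ,$$

and let $s=s(A)$. Then $A$ is a *cluster* of $L$ if $s\ge1$ and one of the following holds.

- **(A1)** All members of $A$ have size one, and $\binom s2+sq>k$.
- **(A2)** $k_a\le s$ for all $a\in A$, and $q\ge k+1$.
- **(A3)** Each set $A'=A-a$ with $a\in A$ has $s(A')\ge1$ and $\sigma(A')\ge0$. Moreover, $k_b\le s(A')$ for all $b\in A'$, and $k_b+k_c\le s(A')+p$ for distinct $b,c\in A'$.

A cluster is *tight* if $s=1$.

Every cluster satisfies

$$\|A-a\|\ge k\quad\text{for all }a\in A. \tag{2}$$

**Example 1.** For children of size one, (A1) holds whenever $s\ge1+\sqrt{2k}$, for any $q$. For children of size at most $d$, (A3) holds whenever $s\ge 3d+\sqrt{(d+1)k}$. This follows from $\sum_{b\in A'}\binom{k_b+1}2\le(d+1)\|A'\|/2$.

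**Definition 3 (Reduction).** A *reduction* turns a graph into the empty graph by steps of two kinds.

- *Delete:* remove an observed terminal node whose neighbors are all observed.
- *Reveal:* remove a cluster of a hidden node $L$, and declare $L$ observed.

Each step refers to the current graph. A graph is *reducible* if it has a reduction.

**Example 2.** In Figure 1(b) of Huang et al., reveal $\{L_4,L_5\}$, $L_6$ and $L_7$ by their measured pure children, and delete $X_{12}$. Next reveal $L_2$ by $\{X_4,L_6\}$ and $L_3$ by $\{X_5,L_7\}$, and delete $\{L_4,L_5\}$. Finally reveal and delete $L_1$.

**Condition 1 (Reducible Hierarchy).** The latent hierarchical graph $G$ is reducible. In addition, either its skeleton has no triangle, or it has a reduction in which every tight cluster contains two measured variables.

**Condition 2 (Generic Faithfulness).** Every polynomial with rational coefficients that vanishes at the covariance matrix of the measured variables vanishes on $V(G)$.

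Condition 2 extends rank faithfulness to all polynomial constraints, in the spirit of Ghassami et al. (2020). It fails only on a null set of parameters. Corollary 7 gives two non-recursive sufficient forms of Condition 1.

## 3 Structure Identification with Polynomial Constraints

Each reveal lowers $\|O\|$, and the revealed cover is smaller than its cluster. Hence only finitely many graphs on given measured variables satisfy Condition 1. We choose among them by fit and dimension, following the principle of Ng et al. (2024).

**Algorithm 1.** Given the sample covariance $\hat\Sigma$ of $n$ observations, return the Markov equivalence class of a graph $H$ that satisfies Condition 1 and minimizes

$$\operatorname{dist}(\hat\Sigma,\mathcal M(H))+n^{-1/4}\dim V(H).$$

The main task is to prove that $V(G)$ determines the class of $G$. We show that each reduction step of $G$ leaves a trace in the tangent space of $V(G)$, and that this trace forces the same local structure in any competing graph.

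**Generic points.** Let $\mathbb K\subset\mathbb C$ be a finitely generated field. An array is *generic over* $\mathbb K$ if its entries are algebraically independent over $\mathbb K$, counting only the upper triangle of a symmetric matrix. Two such arrays of the same shape are related by an automorphism of $\mathbb C$ fixing $\mathbb K$, so they have the same algebraic properties over $\mathbb K$. In particular:

> **(G)** Let a matrix $Y$ and a subspace $U$ be defined over $\mathbb K$, and let $\Lambda$ be generic over $\mathbb K$. If the rows of $\Lambda Y$ lie in $U$, so do the rows of $Y$.

A *generic covariance* of a graph is the matrix $\Sigma$ over all its nodes, computed from (1) at parameters generic over $\mathbb Q$. Its principal minors are nonzero, so regressions and residual covariances are defined by the usual formulas.

**Free directions.** Put $T(O)=\{\partial\Sigma_O:\partial\text{ is a derivation of }\mathbb C\}$. A derivation can take arbitrary values on the parameters, so $T(O)$ is the image of the differential of the parametrization. It is therefore defined over the field generated by the parameters. By its definition, however, it depends only on the matrix $\Sigma_O$.

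A matrix $Y$ with columns indexed by $O$ is *free at* $c\in O$ if

$$XY+(XY)^\top+\delta\in T(O)$$

for every $X$ supported on the rows of $c$ and every symmetric $\delta$ supported on the block $(c,c)$. Freeness survives restriction to a subset of $O$ containing $c$. If a symmetric $\Omega$ is orthogonal to $T(O)$ for the trace pairing, then

$$Y\text{ free at }c\quad\Longrightarrow\quad\Omega_{c,O}Y^\top=0. \tag{3}$$

For the rest of this section, $H$ is a reducible graph with observed set $O$ and generic covariance $\Sigma$. We fix a reduction of $H$ in which (A1) is used only with $q<k$. This is always possible. If $q>k$, then (A1) implies (A2). If $q=k$, then $s\ge2$, so we can use $A-a$ under (A2) and then delete $a$.

### 3.1 Revealing a Cover

Neighbor counts control ranks even when the neighbors are hidden.

**Lemma 1 (Neighbors and Rank).** Let $v\in O$, $R=O-v$ and $q=\|Nb(v)\|$.

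(a) $\operatorname{rank}\Sigma_{v,R}=\min(k_v,q)$.

(b) If $q>k_v$, then for each $b\in R$ there are $x,x'\in\ker\Sigma_{v,R}$ with $x_b\ne0$ and $\Sigma_{b,R}\,x'\ne0$.

Suppose the first step reveals $L$ by the cluster $A$. Put

$$R=O\setminus A,\quad O'=R+L,\quad \Phi=\Sigma_L,\quad \Lambda=\Sigma_{O,L}\Phi^{-1},\quad \Pi=\operatorname{diag}(\Lambda_A,I_R).$$

Then

$$\Sigma_O=\Lambda\Phi\Lambda^\top+C=\Pi\Sigma_{O'}\Pi^\top+\operatorname{diag}(D_a)_{a\in A}. \tag{4}$$

Here $C$ is block diagonal, with a block $D_a$ for each $a\in A$ and one block $C_R$. The matrix $\Lambda_A$ is generic over the field $\mathbb K$ generated by the entries of $\Sigma$ that do not involve $A$. By Lemma 1, $\Lambda_R$ has rank $p$.

A *stress* is a symmetric $\Omega$ with $\Omega\Lambda=0$, $\Omega_{R,R}=0$ and $\Omega_{a,a}=0$ for all $a\in A$. The stresses form the orthogonal complement of

$$\mathcal T=\{\Xi\Lambda^\top+\Lambda\Xi^\top+\Delta:\ \Xi\text{ arbitrary},\ \Delta\text{ symmetric and block diagonal}\}.$$

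By (4), $T(O)\subseteq\mathcal T$, so (3) applies to every stress.

**Lemma 2 (Stresses of a Cluster).** Let $a\in A$, and let $e\ne0$ be a vector supported on $a$.

(a) For each $b\in O-a$ some stress has $\Omega_{b,a}e\ne0$, except possibly in case (A2) with $b\in A$.

(b) In case (A1), for each $a'\in A-a$ and each nonzero polynomial $f$ over $\mathbb K$, some stress has $f(\Omega_{R,a},\Omega_{R,a'})\ne0$.

(c) In case (A3), if $e^\top\Omega_{a,O-a}z=0$ for all stresses, then $z\in\operatorname{col}\Lambda_{O-a}$.

(d) If $c\in R$ and $Y\Pi^\top$ is free at $c$ in $O$, then $Y$ is free at $c$ in $O'$.

### 3.2 Recognizing Terminal Nodes

A terminal node with observed neighbors has a regression on those neighbors that can be varied freely. The converse also holds.

**Lemma 3 (Terminal Node Test).** Let $c\in O$ and $P\subseteq O-c$. Suppose that $\Sigma_{c,O-c}=W\Sigma_{P,O-c}$ for some $W$, and that $\Sigma_{P,O}$ is free at $c$. Then $c$ is terminal in $H$ and $Nb(c)=P$.

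### 3.3 Recognizing Clusters

The next definition records the trace of a cluster in terms of $\Sigma_O$ alone.

**Definition 4 (Apparent Cluster).** Let $B\subseteq O$ be nonempty, and let $E=\operatorname{diag}(E_b)_{b\in B}$ be symmetric and invertible. Put $N=\Sigma_{B,O}-E$ and $m=\operatorname{rank}N$. The pair $(B,E)$ is an *apparent cluster* if:

- **(V1)** $\|B-b\|\ge m\ge1$ for all $b\in B$;
- **(V2)** $\operatorname{rank}N_{B,J\cup S}=\min(m,\|J\|+\operatorname{rank}N_{B,S})$ for all $J\subseteq B$ and $S\subseteq O\setminus B$;
- **(V3)** $N$ is free at every $b\in B$.

**Lemma 4 (Cluster Test).** Every apparent cluster satisfies one of the following.

(i) The members of $B$ are pairwise nonadjacent terminal nodes of $H$ with a common neighbor set $P$. Each $E_b$ is the residual covariance $D_b$ of $b$ given $P$.

(ii) $B$ is a clique of $H$ whose members have the same neighbors outside $B$, and $\Sigma_B$ is generic over $\mathbb Q(\Sigma_{B,O\setminus B})$.

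## 4 Theoretical Results

Our main result says that the polynomial constraints determine the number of covers, their sizes, the skeleton and the v-structures.

**Theorem 5 (Identifiability of the Causal Graph).** Let $G$ and $H$ satisfy Condition 1 and have the same measured variables. Then $V(G)=V(H)$ if and only if $G\approx H$.

**Theorem 6 (Consistency).** Suppose that i.i.d. data with finite fourth moments are generated by $G$, and that Conditions 1 and 2 hold. Then Algorithm 1 returns the Markov equivalence class of $G$ with probability tending to one.

Call a graph *graded* if its nodes can be assigned levels so that the parents of each node share one level, higher than that of the node. Trees, polytrees and layered networks are graded. Parent sets may overlap arbitrarily, and edges may skip levels.

**Corollary 7 (Two Identifiable Families).** A latent hierarchical graph satisfies Condition 1 in each of the following cases, with $q$ counted in the whole graph.

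(a) It is graded, and every cover has a set of pure children, measured or latent, that meets the numerical requirements of Definition 2.

(b) Every cover, of size $k$ say, has $k+s$ measured pure children with $s\ge1$ and $\binom s2+sq>k$. The DAG among the covers and the parents of the other measured variables are arbitrary.

Part (a) needs no counterpart of the $2k$ additional neighbors used by Huang et al. to test edges. Part (b) lowers the $2k$ measured pure children of Dong et al. (2025) to $k+O(\sqrt k)$, and to $k+1$ when $q>k$. Their count $s=k$ satisfies our inequality except when $k=1$ and $q\le1$, or $k\le3$ and $q=0$.

**Theorem 8 (Sharpness).** Let $k,s\ge1$ and $q\ge0$ satisfy $\binom s2+sq\le k$.

(a) There is a tree with a cover of size $k$ that has $k+s$ measured pure children and further neighbors of total size $q$, such that enlarging this cover to size $k+1$ leaves $V$ unchanged. Every other cover of the tree has a cluster.

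(b) If (A1) is relaxed to admit the triple $(k,s,q)$, then Theorem 5 is false.

## 5 Illustrative Examples

**Example 3 (Rank constraints are not enough).** Take nine measured children of a single cover of size $k=4$ or $k=5$. Both graphs satisfy (A1), so Algorithm 1 distinguishes them. By trek separation, the generic rank of $\Sigma_{S,T}$ is $\min(|S|,|T|,|S\cap T|+k)$. A rank deficiency would need at least $2k+2\ge10$ variables. So neither graph imposes any rank constraint.

**Example 4 (The clause on triangles is needed).** Let $L$ have children $C_1,\dots,C_4$, all five being covers of size one. Give each $C_i$ four measured children. Form $G$ by adding $C_3\to C_4$, and form $H$ by adding $C_1\to C_2$. Both graphs are reducible, and they are not Markov equivalent.

On $C_1,\dots,C_4$, both satisfy $\Sigma_{13}\Sigma_{24}=\Sigma_{14}\Sigma_{23}$. In $G$, the covariance of $C_1,C_2,C_3$ contributes six dimensions and the equation of $C_4$ contributes three. So $G$ is Zariski dense in this irreducible hypersurface, and by symmetry so is $H$. Hence $V(G)=V(H)$.

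The ambiguity also occurs at real parameters. Both graphs generate every covariance of the model $L\to L'$, $L\to C_1,C_2$, $L'\to C_3,C_4$, which is dense in the same hypersurface. As we read Condition 1 of Huang et al., both graphs satisfy it, and their two operators do not reconcile them. Their theorem therefore also needs a restriction on triangles, such as the one adopted by Dong et al. (2024).

## 6 Conclusions and Future Work

Second-order statistics identify a reducible latent hierarchy with $k+O(\sqrt k)$ neighbors per cover when the children have bounded size. For children of size one, the exact threshold is $\binom s2+sq>k$. Three problems remain open here: the exact threshold for larger children, nested covers in which some part has no pure child of its own, and an efficient search that attains the threshold.

## A Appendix

### A.1 Related Work

The earlier work closest to ours falls into four groups.

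- *Rank constraints.* The model, the notion of a cover and the bottom-up treatment of clusters come from Huang et al. (2022), building on Silva et al. (2006) and Sullivant et al. (2010). Dong et al. (2024) also let measured variables be causes.
- *Scores.* Ng et al. (2024) show that fit and dimension recover the polynomial constraints. Dong et al. (2025) show that these constraints determine the Markov equivalence class when each cover has $2k$ measured pure children. Theorem 5 has the same form.
- *Factor analysis.* For one cover, see Anderson and Rubin (1956), Bekker and ten Berge (1997) and Drton et al. (2007). Stanton et al. (2024) treat multiple channels whose grouping is known.
- *Rigidity.* We borrow stress matrices from rigidity theory and low-rank completion (Connelly, 2005; Gortler et al., 2010; Singer and Cucuringu, 2010). The passage to quadrics below is Gale duality. Distinguishing models through their Jacobians appears in Hollering and Sullivant (2021).

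### A.2 Results Used in the Proofs

**Trek separation** (Sullivant et al., 2010, Theorem 2.8). In a linear DAG model, the generic rank of $\Sigma_{S,T}$ is the least value of $|C_S|+|C_T|$ such that every trek from $S$ to $T$ meets $C_S$ on its $S$ side or $C_T$ on its $T$ side. We apply this to the DAG of individual variables, since changes of basis inside nodes do not affect ranks between sets of nodes.

**Quadrics** (Carlini et al., 2012, Theorem 3.2). Take at least two generic subspaces of $\mathbb C^t$, of dimensions $d_j$, with $d_i+d_j\le t$ for $i\ne j$. The quadratic forms vanishing on all of them form a space of dimension $\max\{\binom{t+1}2-\sum_j\binom{d_j+1}2,0\}$.

**Markov equivalence.** Equivalent DAGs are linked by reversals of covered edges (Chickering, 1995). Such a reversal reparametrizes the joint regression of two nodes on their common parents. So equivalent graphs have the same generic covariances. The following facts are immediate from the description by skeleton and v-structures.

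- A terminal node stays terminal in induced subgraphs.
- If $z$ is terminal, we may reorient $H-z$ within its class and attach $z$ as a childless node. So a node that is terminal in $H-z$ and not adjacent to $z$ is terminal in $H$.
- Given a reduction, we may orient the graph so that every node is childless when removed. We always do so.

For a terminal node $c$ with neighbor set $P$, we may thus write $c=\Lambda_cP+\varepsilon_c$. The pair $(\Lambda_c,D_c)$ is generic over the entries of $\Sigma$ that do not involve $c$.

### A.3 Proof of Lemma 1

(a) We induct along the reduction, using only property (2) of clusters. Suppose the first step deletes $c$, with neighbor set $P$.

- If $c=v$, then $\Sigma_{v,R}=\Lambda_v\Sigma_{P,R}$ has rank $\min(k_v,\|P\|)$.
- If $v\notin P+c$, the columns $\Sigma_{v,c}=\Sigma_{v,P}\Lambda_c^\top$ do not change the rank, and $c$ does not count in $q$.
- If $v\in P$, these columns are generic over the others, because $\Sigma_{v,P}$ has full row rank. They add $k_c$ to the rank, up to the cap $k_v$, and $c$ adds $k_c$ to $q$.

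Suppose instead that the first step reveals $L$ by $A$. If $v\notin A$, then $\Sigma_{v,A}$ and $\Sigma_{v,L}$ have the same column space, and induction applies. If $v\in A$, then $\Sigma_{v,R}=\Lambda_v\Sigma_{L,R}$, and $\Sigma_{L,R}$ has rank $k_L=q$ by (2).

(b) If there is no such $x$, then $\operatorname{rank}\Sigma_{v,R-b}=k_v-k_b$. Add the variables of $b$ to a minimum trek separator for this pair. If there is no such $x'$, then $\operatorname{rank}\Sigma_{v+b,R}=k_v$. A minimum separator for this pair contains the variables of $b$, because of the trivial treks.

In both cases, $v$ is separated from $R$ by a separator of size $k_v$ that misses some variable $\ell$ of $v$. Enlarge $v$ by a copy of $\ell$. The same separator still works, as one sees by replacing the copy with $\ell$ in any trek. The enlargement preserves (2), so (a) gives rank $k_v+1$. This is a contradiction. ∎

### A.4 Proof of Lemma 2

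Call $A$ *rigid* if every block diagonal matrix of the form $\Xi\Lambda^\top+\Lambda\Xi^\top$ has zero blocks at all $a\in A$. We prove rigidity together with (a)–(c), and then deduce (d).

Let $R_0=\ker\Lambda_R^\top$. Each matrix

$$ux^\top+xu^\top,\qquad u\in\ker\Lambda_A^\top,\quad x\in R_0, \tag{5}$$

is a stress. By (2), any one block $u_a$ can be prescribed.

*Case (A2).* Let $\Delta=\Xi\Lambda^\top+\Lambda\Xi^\top$ be block diagonal, and let $u\in\ker\Lambda_A^\top$. Then $u^\top\Delta=u^\top\Xi\Lambda^\top$ vanishes on $R$. Since $\Lambda_R$ has rank $k$, we get $u^\top\Xi=0$, and so $u_a^\top\Delta_{a,a}=0$. This proves rigidity. Part (a) follows from (5) and Lemma 1(b), applied to $L$ after the reveal.

*The dual configuration.* For the other cases, choose over $\mathbb K$ a basis of the coordinate space of $R$ whose last vectors span $R_0$. In this basis $\Lambda_R$ consists of $p$ independent rows $\Lambda_1$, followed by zero rows. Let the $s+p$ rows of $Q$ be a basis of the left kernel of the matrix obtained by stacking $\Lambda_A$ and $\Lambda_1$. Split its columns into blocks $Q_a$ and $Q_1$. If a symmetric $F$ satisfies

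$$Q_j^\top FQ_j=0\quad\text{for every block }j, \tag{6}$$

then $Q^\top FQ$ is a stress.

If the linear conditions (6) are independent, then $A$ is rigid. Indeed, a block diagonal $\Delta=\Xi\Lambda^\top+\Lambda\Xi^\top$, restricted to these coordinates, gives $\sum_jQ_j\Delta_{j,j}Q_j^\top=0$. This is a dependence among the conditions (6).

As $\Lambda_A$ varies, the row space of $Q$ fills a dense subset of the Grassmannian. So an algebraic property over $\mathbb K$ that holds on a nonempty open set of these row spaces holds for ours.

*Case (A1).* Since $q<k$, we have $p=q$ and $s\ge2$. Let $Q_1$ span the last $p$ coordinates, and take

$$F=\begin{pmatrix}I_s&M\\M^\top&0\end{pmatrix}$$

with $M$ of full rank. The rank of $F$ is $s+\min(s,p)\ge3$, because (A1) excludes $s=2$, $p=0$. So its quadric is irreducible and spans the space, and the only quadratic forms vanishing on it are the multiples of $F$.

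The forms vanishing on $\operatorname{col}Q_1$ form a space of dimension $\binom{s+1}2+sp>k+s$. Choose the $k+s$ vectors $Q_a$ as general points of the quadric. The conditions (6) are then independent. Moreover, $Q_a^\top FQ_{a'}\ne0$, and the pair of vectors $Q_1^\top FQ_a$, $Q_1^\top FQ_{a'}$ has rank $\min(2,p)$. Changing the basis $Q_1$ turns this pair into any pair of that rank.

Since $s\ge2$, both $u_a$ and $u_{a'}$ can be prescribed in (5). So we can also give $\Omega_{R,a}$ and $\Omega_{R,a'}$ arbitrary components in $R_0$, and can thereby arrange $f\ne0$. Independence of (6) lets $F$ be deformed along with $Q$, so these nonvanishing properties hold on an open set. This proves rigidity, part (b), and part (a) for $b\in A$. Taking $f$ to be a coordinate gives (a) for $b\in R$.

*Case (A3).* Apply the dual construction to $\Lambda_{O-a}$. By the theorem on quadrics, the inequalities in (A3) make (6) independent. So each $A-a$ is rigid for $\Lambda_{O-a}$, and hence $A$ is rigid.

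Under the hypothesis of (c), $ez^\top+ze^\top$ lies in $\mathcal T$. Write it as $\Xi\Lambda^\top+\Lambda\Xi^\top+\Delta$. Restricting to $O-a$ and using rigidity gives

$$\Xi_{A-a}\Lambda_{O-a}^\top+\Lambda_{A-a}\Xi_{O-a}^\top=0 .$$

As $\Lambda_{A-a}$ has rank $k$, it follows that $\operatorname{col}\Xi_{O-a}\subseteq\operatorname{col}\Lambda_{O-a}$. The identity $ze^\top=\Xi_{O-a}\Lambda_a^\top+\Lambda_{O-a}\Xi_a^\top$ now gives (c). Since $\Lambda_{A\setminus\{a,b\}}$ has rank $k$, no nonzero vector supported on $b$ lies in $\operatorname{col}\Lambda_{O-a}$. So (c) implies (a).

*Part (d).* It suffices to show that $\partial\Sigma_O=\Pi\tau\Pi^\top$ implies $\tau\in T(O')$. The column space of $\Pi$ is spanned by $\operatorname{col}\Lambda$ and the coordinates of $R$. So $\Pi\tau\Pi^\top$ has the form $\Xi\Lambda^\top+\Lambda\Xi^\top$ plus a matrix supported on $(R,R)$. Rigidity and the first expression in (4) give $\partial D_a=0$ for all $a$.

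Differentiate the second expression in (4), and multiply on the left by $u^\top$ with $u\in\ker\Lambda_A^\top$. This gives $u^\top\partial\Lambda_A=0$, so $\partial\Lambda_A=\Lambda_AX$ for some $X$. Viewing $X$ as supported on the block $(L,L)$, we obtain

$$\tau=\partial\Sigma_{O'}+X\Sigma_{O'}+\Sigma_{O'}X^\top .$$

The last two terms form an infinitesimal change of basis in $L$, which preserves the model. Hence $\tau\in T(O')$. ∎

### A.5 Proof of Lemma 3

By freeness, derivations that vanish on $\Sigma_{O-c}$ can vary $W$ and the residual covariance $D$ of $c$ arbitrarily. So $(W,D)$ is generic over $\mathbb Q(\Sigma_{O-c})$. Let $K=\Sigma_O^{-1}$. For $u,u'\in O-c$,

$$K_{c,u}=-D^{-1}W_u,\qquad K_{u,u'}=(\Sigma_{O-c}^{-1})_{u,u'}+W_u^\top D^{-1}W_{u'} .$$

Thus block row $c$ of $K$ has support exactly $P+c$, and all blocks of $K$ within $P+c$ are nonzero. The same holds for any node that can be deleted, with its neighbor set in place of $P$. We induct along the reduction.

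*The first step deletes $z$.* If $z=c$, comparing supports gives $Nb(c)=P$. If $z\notin P+c$, then $K_{z,c}=0$, so $z$ is not adjacent to $c$. The hypotheses pass to $H-z$, and induction finishes this case.

If $z\in P$, the support property gives both inclusions in $P+c=Nb(z)+z$. Put $Z=P-z$. The rows of $K$ at $c$ and $z$ show that the regression of $(c,z)$ on the other observed nodes involves only $Z$. So the hypotheses hold for $(c,Z)$ in $H-z$, and by induction $c$ is terminal there with neighbor set $Z$. We may then orient $H$ with $Pa(c)=Z$ and $Pa(z)=Z+c$, where $z$ is childless and is the only child of $c$. Reversing the covered edge $c\to z$ proves the claim.

*The first step reveals $L$ by $A$.* We show that $P+c$ misses $A$. If $c\in A$, its regression on $O-c$ is $\Lambda_c\Psi\Lambda_{O-c}^\top C_{O-c}^{-1}$, where $\Psi$ is the invertible residual covariance of $L$ given $O-c$. Hence $P\supseteq A-c$, and $P$ meets $R$ if $p>0$.

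So whenever $P+c$ meets $A$, there is some $a\in P\cap A$. By (3), every stress satisfies $0=\Omega_{c,O}\Sigma_{O,a}=\Omega_{c,a}D_a$. This contradicts Lemma 2(a), unless we are in case (A2) with $c\in A$. In that case take $b\in P\cap R$. Applying (3) to the stresses (5) gives $\Sigma_{b,R}\,x=0$ for all $x\in R_0$, contradicting Lemma 1(b).

Therefore $P+c\subseteq R$. The regression identity passes to $O'$ because $\Lambda_A$ has rank $k$. Freeness passes to $O'$ by Lemma 2(d). Induction completes the proof. ∎

### A.6 Proof of Lemma 4

By (V1), (V2) and the symmetry of $N_{B,B}$, the matrix $N_{B-b,B}$ has rank $m$. Therefore

$$\text{no nonzero vector of }\operatorname{col}N\text{ is supported on a single node.} \tag{7}$$

This has a useful consequence.

> **(E)** Suppose the graphical part of (i) holds, and the regression matrix $\Lambda_B$ of $B$ on $P$ satisfies $\operatorname{col}\Lambda_B\subseteq\operatorname{col}N$. Then $E_b=D_b$ for all $b$.

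Indeed, $N_{B,b}-\Lambda_B\Sigma_P\Lambda_b^\top$ is the padded matrix $D_b-E_b$, so (7) applies. We now induct along the reduction, with four cases for its first step.

**Case 1: the step removes no member of $B$ and no neighbor of a member.** The pair $(B,E)$ remains an apparent cluster. For a deletion this follows by restriction. For a reveal it follows from $\operatorname{col}\Sigma_{B,A}=\operatorname{col}\Sigma_{B,L}$ and Lemma 2(d).

Either conclusion then passes back to $H$. For the genericity in (ii), note that the removed columns are $\Sigma_{B,Nb(c)}\Lambda_c^\top$ or $\Sigma_{B,L}\Lambda_A^\top$, with coefficients generic over the remaining entries.

**Case 2: the step deletes $c\notin B$, whose neighbor set $P$ contains some $b\in B$.** Again $(B,E)$ is an apparent cluster in $H-c$.

Suppose (i) holds there. Then $\operatorname{col}N=\operatorname{col}N_{B,B}$ is defined over the entries of $\Sigma$ not involving $c$. It contains the columns of $\Sigma_{B,P}\Lambda_c^\top$, so by (G) it contains those of $\Sigma_{B,b}$. It then contains those of the padded $E_b$, contradicting (7).

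So (ii) holds in $H-c$. We claim that $B\subseteq P$. Otherwise take $b'\in B\setminus P$. Let $U$ have blocks $U_c=I$ and $U_P=-\Lambda_c$, so that $U\Sigma_{O,O-c}=0$. Apply to this identity a derivation with $\partial\Sigma_O=XN+(XN)^\top$, where $X$ is supported on $b'$. The columns in $P$ give $\partial\Lambda_c=0$. Since $X$ is arbitrary, the columns of $b'$ then give $UN^\top=0$. But the block of $UN^\top$ at $b$ is $\Lambda_{cb}E_b\ne0$.

Hence $B\subseteq P$. Now $\Sigma_{B,c}$ is generic over $\mathbb Q(\Sigma_{O-c})$, so (ii) holds in $H$.

**Case 3: the step deletes $c\in B$, with neighbor set $P$.** Differentiate $\Sigma_{c,O-c}=\Lambda_c\Sigma_{P,O-c}$ in the directions that (V3) provides at $c$. This gives $N_{B,O-c}=F\Sigma_{P,O-c}$ for some $F$.

Let $b\in B-c$, and multiply block row $b$ of this identity by $\Sigma_{O-c}^{-1}$. Since $E_b$ is invertible, block row $b$ of $\Sigma_{O-c}^{-1}$ is supported on $P+b$. Also, $N_{c,O-c}=\Lambda_c\Sigma_{P,O-c}$ is free at $b$ in $O-c$. By (G), so is $\Sigma_{P,O-c}$. Lemma 3 shows that $b$ is terminal in $H-c$, with neighbor set $P-b$.

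If $B\cap P=\emptyset$, then $\operatorname{col}\Lambda_B=\operatorname{col}\Sigma_{B,P}\subseteq\operatorname{col}N$, and (E) gives (i).

Otherwise, symmetry of adjacency forces $B-c\subseteq P$. Then $B$ is a clique with common outside neighbors $Z=P\setminus B$. Removing its members one at a time shows that we may orient $B$ as a complete DAG with parents $Z$ and no outside children. The regression of $B$ on $Z$ and its residual covariance are then jointly generic over the rest. This gives (ii).

**Case 4: the step reveals $L$ by $A$, and $I=A\cap B\ne\emptyset$.** Put $J=B\setminus A$. We prove (i) with $P=\{L\}$.

*Step 1: $E_a=D_a$ for $a\in I$.* We have $N_{a,O}^\top=\Lambda\Phi\Lambda_a^\top+(D_a-E_a)$. By (3), every stress satisfies $\Omega_{b,a}(D_a-E_a)=0$ for all $b\in B-a$. Lemma 2(a) gives the claim, except in case (A2) with $J=\emptyset$. There $\operatorname{col}\Lambda_B=\operatorname{col}\Sigma_{B,R}\subseteq\operatorname{col}N$, and (E) applies.

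If $J=\emptyset$ we are done, so assume $J\ne\emptyset$. Step 1 gives $N_{B,A}=\Lambda_B\Phi\Lambda_A^\top$, and hence $\operatorname{col}\Lambda_B\subseteq\operatorname{col}N$.

*Step 2: $\Lambda_B$ is generic and $m=k$.* Let $a\in I$ and $b\in J$. The matrix $N_{a,O}=\Lambda_a\Sigma_{L,O'}\Pi^\top$ is free at $b$. By Lemma 2(d) and (G),

$$\Sigma_{L,O'}\text{ is free at }b\text{ in }O'. \tag{8}$$

So derivations can vary $\Lambda_b$ arbitrarily while fixing $\Phi$, $C_R$ and $\Lambda_{R-b}$. It follows that $\Lambda_B$ is generic over $\mathbb K_0=\mathbb Q(\Phi,C_R,\Lambda_{R\setminus J})$. Its rank is at most $m<\|B\|$, so its rank is $k$. Applying (V2) to $I$ and $A\setminus B$ gives

$$k=\min\bigl(m,\ \|I\|+\min(k,\|A\setminus B\|)\bigr).$$

The second argument exceeds $k$. Thus $m=k$ and $\operatorname{col}N=\operatorname{col}\Lambda_B$.

*Step 3: $C_{R-b,b}=0$ for $b\in J$.* Put $Z=C_{R,b}-E_b$, so that $N_{b,O}^\top=\Lambda\Phi\Lambda_b^\top+Z$. By (3),

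$$\Omega_{a,R}Z=0\quad\text{for every }a\in I\text{ and every stress.} \tag{9}$$

In case (A3), Lemma 2(c) places the padded columns of $Z$ in $\operatorname{col}\Lambda_{O-a}$. They vanish on $A-a$, so they are zero.

In case (A1), the generic matrix $\Lambda_J$ has rank at most $p<k$, so $\|J\|<k$. Since $\|B\|>k$, the set $I$ has two members $a,a'$. For $x=\Omega_{R,a}$ and $x'=\Omega_{R,a'}$, equation (9) and the symmetry of $E_b$ give

$$x^\top C_{R,b}\,x'_b-x'^\top C_{R,b}\,x_b=0 .$$

By Lemma 2(b), this polynomial in $(x,x')$ vanishes identically. Hence $C_{R-b,b}=0$.

In case (A2), first let $r\in R\setminus J$. The columns of $C_{B,r}=N_{B,r}-\Lambda_B\Phi\Lambda_r^\top$ are defined over $\mathbb K_0$ and lie in the generic proper subspace $\operatorname{col}\Lambda_B$. So they vanish.

It remains to treat $C_{J-b,b}$. Let $x\in R_0$ be defined over $\mathbb K$. By (5) and (9), $E_bx_b=C_{b,R}\,x$. Thus $w=(C_{B,b}-E_b)x_b$ is defined over $\mathbb K$. It lies in $\operatorname{col}\Lambda_B$, say $w=\Lambda_B\mu$. For $a\in I$, the rows in $B-a$ determine $\mu$ over $\mathbb K(\Lambda_{I-a})$. But $\Lambda_a\mu=w_a=0$, and $\Lambda_a$ is generic over that field. So $\mu=0$, and

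$$C_{J-b,b}\,x_b=0\quad\text{for all }x\in\ker\Lambda_R^\top .$$

Since $\Lambda_J$ is generic over $\mathbb K_0$, this statement remains true when $\Lambda_b$ is replaced by $g\Lambda_b$, for any invertible rational $g$. That replaces $x_b$ by $g^{-\top}x_b$. Some $x_b$ is nonzero by Lemma 1(b), and its images span $\mathbb C^{k_b}$. Hence $C_{J-b,b}=0$.

*Step 4: conclusion.* For $b\in J$, Step 3 says that $\Sigma_{b,O'-b}=\Lambda_b\Sigma_{L,O'-b}$. By (8) and Lemma 3, $b$ is terminal in $H-A$ with sole neighbor $L$. The same then holds in $H$, and (E) gives (i). ∎

### A.7 Proof of Theorem 5

Markov equivalence implies $V(G)=V(H)$ by A.2. For the converse, Condition 1 lets us name the graphs, and fix a reduction of $G$, so that one of the following holds:

- $H$ has no triangle; or
- every tight cluster in this reduction contains two measured variables, which are therefore nonadjacent in $H$.

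We prove that $V(G)=V(H)$ implies $G\approx H$ for all pairs of reducible graphs with this property and the same observed nodes. The proof is by induction along the reduction of $G$, and the property persists at each step. If $G$ is empty, then $H$ has no observed node and, being reducible, is empty.

Choose generic covariances $\Sigma^G$ and $\Sigma^H$. Their observed blocks satisfy the same rational polynomials. After applying an automorphism of $\mathbb C$ to one of them, we may assume that they share the block $\Sigma_O$, and hence the space $T(O)$.

**The first step of $G$ deletes $c$.** By Lemma 3, $c$ is terminal in $H$ with the same neighbors as in $G$. It has no hidden neighbor, so omitting it from a reduction of $H$ gives a reduction of $H-c$. Also $V(G-c)=V(H-c)$. Induction gives $G-c\approx H-c$, and attaching $c$ gives $G\approx H$.

**The first step of $G$ reveals $M$, of size $m$, by the cluster $B$.** Let $\Gamma$ be the coefficient matrix of $B$ on $M$. Let $E$ consist of the noise covariances of $B$ in $G$, and put $R=O\setminus B$. Then $N=\Gamma\Sigma^G_{M,O}$ has rank $m$. Property (V1) is (2), property (V2) holds because $\Gamma$ is generic, and (V3) follows by varying $\Gamma_b$ and $E_b$. So Lemma 4 applies to $H$.

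*Step 1: conclusion (ii) is impossible.* Let $s,p,\sigma$ refer to the cluster $B$ in $G$. By Lemma 1, $\operatorname{col}\Sigma_{B,R}$ is a subspace of dimension $p$ in $\operatorname{col}\Gamma$.

Suppose $s\ge2$. The matrix $\Sigma_B$ is the sum of a block diagonal matrix and a symmetric matrix whose column space is an $m$-dimensional space containing $\operatorname{col}\Sigma_{B,R}$. Such sums form a set, defined over $\mathbb Q(\Sigma_{B,R})$, of dimension at most

$$s(m-p)+\binom{m+1}2+\sum_{b\in B}\binom{k_b+1}2=\binom{\|B\|+1}2-\sigma(B).$$

In each case $\sigma(B)>0$:

- under (A1), $\sigma(B)=\binom s2+sp-m$, which is positive whether $p=q$ or $p=m$;
- under (A2), the bound $k_b\le s$ gives $\sigma(B)\ge m(s-1)/2$;
- under (A3), $\sigma(B)=\sigma(B-b)+k_b(s-k_b+p)$.

So $\Sigma_B$ is not generic over $\mathbb Q(\Sigma_{B,R})$.

Suppose $s=1$, so that $p=m\ge1$. If $B$ contains two measured variables, it is not a clique. If $H$ has no triangle, a clique as in (ii) has no outside neighbor. That would force $\Sigma_{B,R}=0$, contradicting $p\ge1$.

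*Step 2: the common neighbors are hidden.* We now have (i), with some neighbor set $P$. The matrix $N_{B,B}=\Lambda_B\Sigma^H_P\Lambda_B^\top$ has rank $\min(\|B\|,\|P\|)$, so $\|P\|=m$. Hence $\Lambda_B=\Gamma g$ for an invertible $g$, and

$$\Sigma^G_M=g\,\Sigma^H_P\,g^\top,\qquad \Sigma^G_{M,R}=g\,\Sigma^H_{P,R}. \tag{10}$$

If $P$ met $R$, then $\Sigma^G_{R+M}$ would be singular. So every node of $P$ is hidden.

*Step 3: $P$ is a single node.* Suppose not. Let $L$ be the first node of $P$ revealed in the reduction of $H$, and let $A$ be its cluster. Then $k_L<m$. Grow a tree from $L$ by attaching $A$, then the cluster of each member of $A$ outside $O$, and so on until all leaves lie in $O$.

Every node of this tree other than $L$ is removed while all of $P$ is still present. Such a node is therefore neither in $P$ nor an ancestor of $P$. It has a single neighbor when removed, so it is not in $B$, and its only parent is its parent in the tree.

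Fix $a\in A$, and let $T_1,T_2\subseteq R$ be the leaves of the branches at $A-a$ and at $a$. Each $T_i$ equals $W_iL$ plus a combination of the noises of its own branches. By (2), $W_1$ has rank $k_L$ and $W_2\ne0$. So $T_1$ and $T_2$ are uncorrelated given $P$. By (10), they are uncorrelated given $M$ in $G$, and

$$\operatorname{rank}\Sigma^G_{T_1,M}=\operatorname{rank}\Sigma^G_{T_1\cup T_2,M}=k_L,\qquad \Sigma^G_{T_2,M}\ne0. \tag{11}$$

A conditional covariance vanishes generically only under d-separation (Spirtes et al., 2000). So $M$ d-separates $T_1$ from $T_2$ in $G$. By the moralization criterion (Lauritzen, 1996), the ancestral set of $T_1\cup T_2\cup\{M\}$, with $M$ removed, splits into parts $U_1\supseteq T_1$ and $U_2\supseteq T_2$. No edge joins the two parts, and one of them, say $U_j$, contains no parent of $M$.

Multiply the coefficient matrices of all edges from $M$ into $U_j$ on the right by an arbitrary invertible $h$. This multiplies the regression matrix of $T_j$ on $M$ by $h$, and leaves the regression matrix of the other set unchanged. So the two row spaces are generically in general position, and

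$$\operatorname{rank}\Sigma^G_{T_1\cup T_2,M}\ge\min(m,k_L+1)=k_L+1 .$$

This contradicts (11).

*Step 4: induction.* Thus $P=\{L\}$ with $k_L=m$. Identify $L$ with $M$, and declare it observed in $G-B$ and $H-B$. Both varieties are invariant under changes of basis in this node. By (10), each contains a generic point of the other, so they are equal.

The graph $H-B$ is reducible. Follow a reduction of $H$, omit the members of $B$, and replace the reveal of $L$ by deletions of the remaining members of its cluster. No other reveal is affected, since members of $B$ are adjacent only to $L$. Induction gives $G-B\approx H-B$, and attaching $B$ gives $G\approx H$. ∎

### A.8 Proof of Theorem 6

Let $\Sigma$ be the true covariance of the measured variables. The score of $G$ is $n^{-1/4}\dim V(G)+O_P(n^{-1/2})$. Consider one of the finitely many candidates $H\not\approx G$.

If $\Sigma\notin V(H)$, the score of $H$ converges in probability to a positive number. If $\Sigma\in V(H)$, Condition 2 gives $V(G)\subseteq V(H)$. The inclusion is strict by Theorem 5. Both varieties are irreducible, so $\dim V(H)\ge\dim V(G)+1$. In either case, $H$ scores higher than $G$ with probability tending to one. ∎

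### A.9 Proof of Corollary 7

(a) Process the levels in increasing order. At level $j$, reveal each cover of that level, and then delete the remaining nodes whose parents have level $j$. When this stage begins, the remaining nodes of lower level are observed and childless, and each cover of level $j$ still has all its neighbors. So the steps are valid. Delete the isolated nodes left at the end. A triangle would contain two adjacent parents of one node, which grading forbids.

(b) Reveal each cover by the given measured children, and delete the remaining nodes in reverse topological order. Every cluster used contains at least two measured variables. ∎

### A.10 Proof of Theorem 8

The hypothesis implies $q\le k$. Consider $P\to L\to A$, where $P$ has size $q$, $L$ has size $k$, and $A$ consists of $k+s$ nodes of size one. Omit $P$ if $q=0$.

First regard $O=A+P$ as observed. All quantities in the first expression of (4) vary freely, so $T(O)=\mathcal T$. Since $R_0=0$, every stress is $Q^\top FQ$ with $F$ satisfying (6). The forms vanishing on $\operatorname{col}Q_1$ form a space of dimension $\binom{s+1}2+sq\le k+s$. None but zero vanishes at $k+s$ generic points. So there is no nonzero stress, and $\Sigma_{A+P}$ obeys no polynomial constraint.

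The same is true if $L$ is enlarged to size $k+1$. It is also true if $L$ is removed and $A$ is made a complete DAG with common parent $P$. Attaching the same children to the same nodes of $A+P$, and then hiding nodes, preserves the equality of these three varieties. Give $P$ a set of $2q+2$ measured pure children, which satisfies (A1), and hide it.

(a) Take the members of $A$ to be measured, and compare the sizes $k$ and $k+1$.

(b) Give each member of $A$ four measured pure children, and hide it. The graph without $L$ satisfies Condition 1 by Corollary 7(b). The graph with $L$ is a tree, and it is reducible once $(k,s,q)$ is admitted. The two graphs have the same variety but different numbers of covers. ∎
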